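# A One-Lemma Convergence Proof for Distributed Network Resource Allocation with Nonsmooth Utility Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iiduka analyzed a projected proximal algorithm and a projected subgradient algorithm for network utility maximization with concave Lipschitz utilities. The weights are doubly stochastic and bounded below on active edges, and the communication graph is strongly connected over time windows of fixed length. We prove every assertion of his convergence theorem, for both algorithms, from one elementary inequality. The inequality controls the smallest ball that has a feasible center and contains all estimates produced in one window, so it treats consensus, feasibility, and optimality together. The proof needs no products of stochastic matrices, no perturbed-consensus theorem, and no imported error bound. It also avoids a regularity inequality that the original proof uses and that can fail under the stated hypotheses.**

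***Index Terms*—Distributed optimization, Lyapunov inequality, metric projection, network utility maximization, proximity operator, subdifferential.**

## I. Introduction

The *network utility maximization* (NUM) problem [8] asks for transmission rates that maximize total utility without overloading any link. Iiduka [7] gave two distributed algorithms for the case of nonsmooth utilities. Each source or link averages the estimates of its neighbors, takes a proximal or subgradient step, and projects onto its own constraint set. The main theorem [7, Theorem III.1] and its subgradient counterpart [7, Theorem III.2] give error bounds for constant step sizes, convergence for diminishing step sizes, and three rates for averaged iterates.

The proof in [7] takes its basic estimates and the convergence assertion from [6], which follows Lee and Nedić [9]. That line of argument treats feasibility, consensus, and optimality in turn, and obtains consensus from the convergence of products of stochastic matrices. Other analyses allowing different local constraint sets include [10], [11], [12], [15]. For consensus problems without an objective function, quadratic Lyapunov arguments are available [13], [14], and these are the closest in method to ours. Subsection III-D gives a comparison.

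Our starting point is to expand the projection inequality around each neighbor's estimate, instead of around the average of those estimates. The expansion charges for the distance between a user's *new* estimate and the *old* estimate of each neighbor. Over one connectivity window, these pairs form a connected graph. A small charge therefore forces all estimates in the window into one small cluster. The cluster meets every local constraint set, and so it lies near a feasible point.

The paper contributes three things. First, it turns this observation into a single inequality (Lemma A.1) from which both theorems of [7] follow in full. Second, it removes the use of the regularity inequality in [7, footnote 6], which can fail with just one source and one link (Section IV). Third, the same proof gives slightly more. Under the additional condition (A) that [7] imposes for its utility rates, nonsummable step sizes of order $\mathcal{O}(1/k)$ make the estimates themselves converge at rate $\mathcal{O}(1/k)$. The utility rates then hold for every positive step-size constant.

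Section II states the problem. Section III states the algorithms and theorems and discusses earlier proofs. Section IV works out an example, and Section V concludes. Appendix A contains the complete proof.

### A. Notation and Definitions

We work in $\mathbb{R}^S$ with the Euclidean inner product and norm. We write $[\boldsymbol{x}]_s$ for the $s$th coordinate of $\boldsymbol{x}$ and put $\mathbb{N}:=\{0,1,\dots\}$. For a nonempty closed convex set $X$, the nearest point of $X$ to $\boldsymbol{x}$ is $P_X(\boldsymbol{x})$, and $\mathrm{d}(\boldsymbol{x},X):=\|\boldsymbol{x}-P_X(\boldsymbol{x})\|$. For a convex function $f\colon\mathbb{R}^S\to\mathbb{R}$, the subdifferential is $\partial f$, and $\mathrm{Prox}_f(\boldsymbol{x})$ is the minimizer of $f+\frac12\|\cdot-\boldsymbol{x}\|^2$.

We use the following textbook facts [1].

- **(F1)** $\langle\boldsymbol{x}-P_X(\boldsymbol{x}),\boldsymbol{y}-P_X(\boldsymbol{x})\rangle\le0$ for all $\boldsymbol{y}\in X$. The map $P_X$ is nonexpansive, and $\mathrm{d}(\cdot,X)^2$ is convex.
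- **(F2)** If $\alpha>0$ and $\boldsymbol{q}=\mathrm{Prox}_{\alpha f}(\boldsymbol{v})$, then $\boldsymbol{q}=\boldsymbol{v}-\alpha\boldsymbol{g}$ for some $\boldsymbol{g}\in\partial f(\boldsymbol{q})$.
- **(F3)** If $f$ is $G$-Lipschitz, then all its subgradients have norm at most $G$.

## II. System Model and Problem Formulation

The model is that of [7], and our assumptions are numbered as they are there. The network has a set $\mathcal{S}$ of $S$ sources and a disjoint set $\mathcal{L}$ of $L$ links. The $V:=S+L$ members of $\mathcal{V}:=\mathcal{S}\cup\mathcal{L}$ are called *users*.

### A. Capacity Constraints

Link $l$ has capacity $c_l\ge0$ and carries the sources in $\mathcal{S}(l)\subset\mathcal{S}$. Source $s$ has maximum rate $m_s>0$. Their constraint sets are

$$C_l:=\Big\{\boldsymbol{x}\in\mathbb{R}^S:\sum_{s\in\mathcal{S}(l)}[\boldsymbol{x}]_s\le c_l\Big\},\qquad C_s:=\big\{\boldsymbol{x}\in\mathbb{R}^S:0\le[\boldsymbol{x}]_s\le m_s\big\}.\tag{1}$$

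**Assumption II.1** *Each user $i$ can evaluate $P_i:=P_{C_i}$, with $C_i$ given by* (1).

### B. Utility Function

**Assumption II.2** *Each source $s$ has a concave, Lipschitz continuous utility $u_s\colon\mathbb{R}^S\to\mathbb{R}$ and can compute proximal points and subgradients of $-u_s$. Each link $l$ has $u_l\equiv0$.*

We fix a common Lipschitz constant $G>0$ for these functions.

### C. NUM Problem

**Problem II.1** *Maximize $U(\boldsymbol{x}):=\sum_{i\in\mathcal{V}}u_i(\boldsymbol{x})$ over $C:=\bigcap_{i\in\mathcal{V}}C_i$.*

The set $C$ is compact and convex and contains $\boldsymbol{0}$. Hence the maximum value $U^\star$ is attained.

## III. Distributed Optimization Algorithms

### A. Assumptions

Let $\mathcal{E}(k)$ be the set of pairs $(i,j)$ such that $i$ hears from $j$ at time $k$, and put $\mathcal{N}_i(k):=\{i\}\cup\{j:(i,j)\in\mathcal{E}(k)\}$.

**Assumption III.1** *A link and a source that it carries can exchange messages. At time $k$, user $i$ has access to the estimates of the users in $\mathcal{N}_i(k)$.*

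**Assumption III.2** *For some integer $Q\ge1$, all the directed graphs $(\mathcal{V},\mathcal{E}(k)\cup\dots\cup\mathcal{E}(k+Q-1))$, $k\in\mathbb{N}$, are strongly connected.*

**Assumption III.3** *Every row and every column of each weight matrix $(w_{ij}(k))_{i,j\in\mathcal{V}}$ sums to one. For some fixed $w\in(0,1)$, we have $w_{ij}(k)\ge w$ if $j\in\mathcal{N}_i(k)$, and $w_{ij}(k)=0$ otherwise.*

Both algorithms start from arbitrary points $\boldsymbol{x}_i(0)\in\mathbb{R}^S$, use step sizes $\alpha_k>0$, and form the averages

$$\boldsymbol{v}_i(k):=\sum_{j\in\mathcal{V}}w_{ij}(k)\boldsymbol{x}_j(k).\tag{2}$$

### B. Projected Proximal Algorithm

**Algorithm 1** [7]. For $k\in\mathbb{N}$ and $i\in\mathcal{V}$, set

$$\boldsymbol{x}_i(k+1):=P_i\big(\mathrm{Prox}_{-\alpha_ku_i}(\boldsymbol{v}_i(k))\big).\tag{3}$$

The next statement is [7, Theorem III.1], with the quantifiers on the constants made explicit and with (5) added.

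**Theorem III.1** *Under Assumptions II.1, II.2, and III.1–III.3, Algorithm 1 has the following properties.*

(i) *There are $M_1,M_2>0$, depending only on $S,V,Q,w,G$, such that every constant step size $\alpha_k\equiv\alpha>0$ gives*

$$\liminf_{k\to\infty}\sum_{i\in\mathcal{V}}\mathrm{d}(\boldsymbol{x}_i(k),C)^2\le M_1\alpha^2,\qquad\limsup_{k\to\infty}\sum_{i\in\mathcal{V}}u_i\big(P_C(\boldsymbol{v}_i(k))\big)\ge U^\star-M_2\alpha.$$

(ii) *If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then all the sequences $(\boldsymbol{x}_i(k))_{k\in\mathbb{N}}$ converge to one solution $\boldsymbol{x}^\star$ of Problem II.1, and*

$$\sum_{i\in\mathcal{V}}\mathrm{d}\Big(\frac1k\sum_{t=1}^k\boldsymbol{x}_i(t),C\Big)^2=\mathcal{O}\Big(\frac1k\Big).\tag{4}$$

*Suppose in addition that, for some $c>0$,*

$$c\sum_{i\in\mathcal{V}}\|\boldsymbol{v}_i(k)-\boldsymbol{x}^\star\|^2\le\sum_{i\in\mathcal{V}}\mathrm{d}(\boldsymbol{v}_i(k),C)^2\qquad(k\in\mathbb{N}).\tag{A}$$

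*Then $\alpha_k=\mathcal{O}(1/k)$ implies*

$$\|\boldsymbol{x}_i(k)-\boldsymbol{x}^\star\|=\mathcal{O}(1/k)\qquad(i\in\mathcal{V}),\tag{5}$$

*and the following rates hold.*

(a) *For any $c_1>0$, the step sizes $\alpha_k=c_1/k$ $(k\ge1)$ give*

$$\sum_{i\in\mathcal{V}}u_i\Big(\frac1k\sum_{t=1}^kP_C(\boldsymbol{v}_i(t))\Big)\ge U^\star-\mathcal{O}\Big(\frac{1+\log k}{k}\Big).$$

(b) *For any $c_2>0$, the step sizes $\alpha_k=c_2/(k+1)$ give*

$$\sum_{i\in\mathcal{V}}u_i\Big(\frac{2}{k(k+1)}\sum_{t=1}^ktP_C(\boldsymbol{v}_i(t))\Big)\ge U^\star-\mathcal{O}\Big(\frac1k\Big).$$

The step sizes in (ii) need not be monotone. Zero capacities are allowed, so $C$ may have empty interior.

### C. Projected Subgradient Algorithm

**Algorithm 2** [7]. For $k\in\mathbb{N}$ and $i\in\mathcal{V}$, choose any $\boldsymbol{g}_i(k)\in\partial(-u_i)(\boldsymbol{v}_i(k))$ and set

$$\boldsymbol{x}_i(k+1):=P_i\big(\boldsymbol{v}_i(k)-\alpha_k\boldsymbol{g}_i(k)\big).\tag{6}$$

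**Theorem III.2** *Theorem III.1 holds, under the same assumptions, with Algorithm 2 in place of Algorithm 1.*

Appendix A proves the two theorems simultaneously.

### D. Existing Convergence Analyses

The convergence assertion in [7] is quoted from [6, Theorem 3.1]. Following [9], the proof of that theorem passes through an iterate inequality with three free parameters, a feasibility lemma, an imported perturbed-consensus theorem, a disagreement lemma, and an optimality lemma. It also invokes the supermartingale convergence theorem. To this, [7] adds two arguments by contradiction for (i) and separate telescoping arguments for (a) and (b), carried out for particular values of $c_1$ and $c_2$.

The estimates taken from [6] require a constant $c'$ such that

$$\mathrm{d}(\boldsymbol{v}_i(k),C)^2\le c'\,\mathrm{d}(\boldsymbol{v}_i(k),C_i)^2\qquad(i\in\mathcal{V},\ k\in\mathbb{N});\tag{7}$$

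see [7, footnote 6]. Mai and Abed [11] have noted that a condition of this form is stronger than the usual regularity of a family of sets. Section IV shows that (7) does not follow from the assumptions of the theorem.

Several analyses do without (7). Nedić, Ozdaglar, and Parrilo [15] introduced iteration (6) and handled different constraint sets on a complete graph with uniform weights. Lin, Ren, and Song [10] treated switching graphs, with compact local sets having a common interior point. Margellos et al. [12] studied a related proximal method, also assuming compactness and an interior point. Mai and Abed [11] allowed unbounded sets and row-stochastic weights on a fixed graph, bounding disagreement by a Perron–Frobenius estimate and convolution sums of projection errors. These works allow more general convex sets than (1). As stated, they do not cover the present combination of unbounded local sets and switching graphs.

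In Appendix A, one lemma replaces the separate feasibility, consensus, and optimality stages. The averaging recursion is never unrolled, and neither the network-wide mean nor the projection errors are tracked.

Several ingredients are due to others. Summing a quadratic decrement over a connectivity window appears in the analysis of averaging by Nedić, Olshevsky, Ozdaglar, and Tsitsiklis [14]. Nedić and Liu [13] bound such a decrement along a path and also treat constrained consensus, without an objective function. Step 1 of our lemma proves a special case of Hoffman's error bound [5] directly, and Step 2 uses the standard three-point identity. The common form for proximal and subgradient steps follows Bertsekas [2]. The last two arguments of the appendix are instances of quasi-Fejér convergence [4] and of Chung's recursion [3], and both are written out. Our addition is to combine a decrement between consecutive time layers with the smallest feasibly centered ball, which yields Lemma A.1.

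## IV. An Example

Take one source $s$ and one link $l$ carrying it, with $m_s=2$, $c_l=1$, and $u_s(x)=x$. Then $C_s=[0,2]$, $C=[0,1]$, and $x^\star=1$. Let all weights be $1/2$, let $x_s(0)=x_l(0)=3/2$, and let $0<\alpha_k\le1/2$. All five assumptions hold, and the two algorithms coincide.

Write $v_s(k)=v_l(k)=1+e_k$. Starting from $e_0=1/2$, induction gives

$$x_s(k+1)=1+e_k+\alpha_k,\qquad x_l(k+1)=1,\qquad e_{k+1}=\frac{e_k+\alpha_k}{2}\in\Big(0,\frac12\Big].$$

Thus $v_s(k)\in C_s\setminus C$, and (7) fails at every time, whatever the value of $c'$.

The example also shows that two of the bounds have the best possible order. If $\alpha_k\equiv\alpha$, then $e_k\to\alpha$, so $\sum_i\mathrm{d}(x_i(k),C)^2\to4\alpha^2$. This matches the first bound in (i). If $\alpha_k=1/(2(k+1))$, then (A) holds with $c=1$, and $x_s(k)-x^\star\ge1/(2k)$ for $k\ge1$. This matches (5).

## V. Conclusion

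Under the assumptions of [7], both of its convergence theorems follow from one inequality over a connectivity window. Summing the inequality gives the constant-step bounds, convergence, and the feasibility rate. Under (A), it becomes a contraction with a small error term and gives the remaining rates.

## Appendix A: Proofs of Theorems III.1 and III.2

Put $f_i:=-u_i$. Every update of either algorithm has the form

$$\boldsymbol{x}_i(t+1)=P_i(\boldsymbol{v}_i(t)-\alpha_t\boldsymbol{g}),\qquad\boldsymbol{g}\in\partial f_i(\boldsymbol{q}),\qquad\|\boldsymbol{q}-\boldsymbol{v}_i(t)\|\le G\alpha_t.\tag{8}$$

For Algorithm 1, take $\boldsymbol{q}=\mathrm{Prox}_{\alpha_tf_i}(\boldsymbol{v}_i(t))$ and use (F2) and (F3). For Algorithm 2, take $\boldsymbol{q}=\boldsymbol{v}_i(t)$.

For $k\in\mathbb{N}$, let $B_k$ be a smallest closed ball that has its center in $C$ and contains

$$X_k:=\{\boldsymbol{x}_i(t):i\in\mathcal{V},\ k\le t\le k+Q\}.$$

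Such a ball exists because $C$ is compact. Denote its center by $\boldsymbol{z}_k$ and its radius by $r_k\ge0$. For $k\le t\le k+Q$, the ball contains $\boldsymbol{v}_i(t)$ by convexity. It also contains $P_C(\boldsymbol{v}_i(t))$, because $P_C$ is nonexpansive and fixes $\boldsymbol{z}_k$. Set

$$\Delta_k:=U^\star-U(\boldsymbol{z}_k)\ge0,\qquad a_k:=\alpha_k+\dots+\alpha_{k+Q-1}.$$

**Lemma A.1** *Under Assumptions II.1, II.2, and III.1–III.3, there are $\gamma,N>0$, depending only on $S,V,Q,w,G$, with the following property. For every solution $\boldsymbol{x}^\star$ of Problem II.1, the numbers $D_k:=\sum_{i\in\mathcal{V}}\|\boldsymbol{x}_i(k)-\boldsymbol{x}^\star\|^2$ satisfy*

$$D_{k+Q}+\gamma r_k^2+2a_k\Delta_k\le D_k+Na_k^2\qquad(k\in\mathbb{N}).\tag{9}$$

*Proof:* Fix $k$. Form an undirected graph on the pairs $(i,t)$ with $i\in\mathcal{V}$ and $k\le t\le k+Q$. Join $(i,t+1)$ to $(j,t)$ whenever $j\in\mathcal{N}_i(t)$, and give this edge the length $\|\boldsymbol{x}_i(t+1)-\boldsymbol{x}_j(t)\|$. Let $h$ be the greatest edge length.

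*Step 1: the radius is at most a constant times $h$.* Since $i\in\mathcal{N}_i(t)$, the vertices belonging to any one user are connected to each other. Assumption III.2 then makes the whole graph connected. Hence $X_k$ has diameter at most $\delta:=V(Q+1)h$.

For each source $s$, let $\xi_s:=[\boldsymbol{x}_s(k+1)]_s\in[0,m_s]$. Every $\boldsymbol{x}\in X_k$ satisfies $|[\boldsymbol{x}]_s-\xi_s|\le\delta$. Taking $\boldsymbol{x}=\boldsymbol{x}_l(k+1)\in C_l$ gives

$$\sum_{s\in\mathcal{S}(l)}\xi_s\le c_l+S\delta\qquad(l\in\mathcal{L}).$$

Now lower the rates by setting $[\boldsymbol{z}]_s:=\max\{\xi_s-S\delta,0\}\in[0,\xi_s]$. On each link, either all rates have become zero or some rate has dropped by the full amount $S\delta$. In both cases the capacity is respected, so $\boldsymbol{z}\in C$.

Each point of $X_k$ differs from $\boldsymbol{z}$ by at most $(S+1)\delta$ in every coordinate. By the minimality of $B_k$,

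$$r_k\le\kappa h,\qquad\text{where }\kappa:=\sqrt S\,(S+1)V(Q+1).\tag{10}$$

*Step 2: the descent estimate.* Fix $i\in\mathcal{V}$ and $k\le t<k+Q$, and write $\boldsymbol{x}^+:=\boldsymbol{x}_i(t+1)$. Since $\boldsymbol{x}^\star\in C_i$, (8) and (F1) give

$$\langle\boldsymbol{v}_i(t)-\boldsymbol{x}^+,\boldsymbol{x}^\star-\boldsymbol{x}^+\rangle\le\alpha_t\langle\boldsymbol{g},\boldsymbol{x}^\star-\boldsymbol{x}^+\rangle.$$

Substitute $\boldsymbol{v}_i(t)-\boldsymbol{x}^+=\sum_jw_{ij}(t)(\boldsymbol{x}_j(t)-\boldsymbol{x}^+)$, and apply $2\langle\boldsymbol{a},\boldsymbol{b}\rangle=\|\boldsymbol{a}\|^2+\|\boldsymbol{b}\|^2-\|\boldsymbol{a}-\boldsymbol{b}\|^2$ to each term:

$$\sum_{j\in\mathcal{V}}w_{ij}(t)\Big(\|\boldsymbol{x}^+-\boldsymbol{x}_j(t)\|^2+\|\boldsymbol{x}^+-\boldsymbol{x}^\star\|^2-\|\boldsymbol{x}_j(t)-\boldsymbol{x}^\star\|^2\Big)\le2\alpha_t\langle\boldsymbol{g},\boldsymbol{x}^\star-\boldsymbol{x}^+\rangle.\tag{11}$$

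The points $\boldsymbol{v}_i(t)$ and $\boldsymbol{x}^+$ lie in $B_k$, so $\|\boldsymbol{q}-\boldsymbol{z}_k\|\le r_k+Ga_k$ and $\|\boldsymbol{q}-\boldsymbol{x}^+\|\le2r_k+Ga_k$. The subgradient inequality, (F3), and Lipschitz continuity therefore yield

$$\begin{aligned}\langle\boldsymbol{g},\boldsymbol{x}^\star-\boldsymbol{x}^+\rangle&\le f_i(\boldsymbol{x}^\star)-f_i(\boldsymbol{q})+G\|\boldsymbol{q}-\boldsymbol{x}^+\|\\&\le f_i(\boldsymbol{x}^\star)-f_i(\boldsymbol{z}_k)+G(3r_k+2Ga_k).\end{aligned}$$

Sum (11) over $i\in\mathcal{V}$ and $k\le t<k+Q$. The first terms on the left contribute at least $wh^2$, from the longest edge alone. The other two telescope to $D_{k+Q}-D_k$, because the rows and columns of the weight matrices sum to one. Using (10), we obtain

$$\frac{w}{\kappa^2}r_k^2+D_{k+Q}-D_k\le-2a_k\Delta_k+6VGa_kr_k+4VG^2a_k^2.$$

Put $\gamma:=w/(2\kappa^2)$. Since $6VGa_kr_k\le\gamma r_k^2+9V^2G^2a_k^2/\gamma$, inequality (9) holds with $N:=4VG^2+9V^2G^2/\gamma$. □

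Summing (9) over $0\le k<n$, for any fixed solution $\boldsymbol{x}^\star$, gives

$$\sum_{k<n}\big(\gamma r_k^2+2a_k\Delta_k\big)\le\sum_{k<Q}D_k+N\sum_{k<n}a_k^2.\tag{12}$$

*Proof of part* (i) *of both theorems:* Here $a_k=Q\alpha$. Dividing (12) by $n$ and letting $n\to\infty$ shows that infinitely many $k$ satisfy $\gamma r_k^2+2Q\alpha\Delta_k\le2NQ^2\alpha^2$. For these $k$ we have $\Delta_k\le NQ\alpha$ and $r_k\le\rho\alpha$, where $\rho:=Q\sqrt{2N/\gamma}$. As $\boldsymbol{x}_i(k)$ and $P_C(\boldsymbol{v}_i(k))$ lie in $B_k$, it follows that

$$\sum_{i\in\mathcal{V}}\mathrm{d}(\boldsymbol{x}_i(k),C)^2\le Vr_k^2\le V\rho^2\alpha^2,$$

$$U^\star-\sum_{i\in\mathcal{V}}u_i\big(P_C(\boldsymbol{v}_i(k))\big)\le\Delta_k+VGr_k\le(NQ+VG\rho)\alpha.$$

Take $M_1:=V\rho^2$ and $M_2:=NQ+VG\rho$. □

*Proof of part* (ii) *of both theorems:* Now $\sum_ka_k=\infty$ and $\sum_ka_k^2\le Q^2\sum_k\alpha_k^2<\infty$. By (12),

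$$\sum_kr_k^2<\infty,\qquad\sum_ka_k\Delta_k<\infty.\tag{13}$$

By convexity of $\mathrm{d}(\cdot,C)^2$, the left side of (4) is at most $(V/k)\sum_{t=1}^kr_t^2$. This proves (4).

*Convergence.* From (13) we get $r_k\to0$ and $\liminf_k\Delta_k=0$. Since $C$ is compact and $U$ is continuous, a subsequence of $(\boldsymbol{z}_k)$ converges to a solution $\boldsymbol{x}^\star$. Use this solution in Lemma A.1. Every $n\ge k$ is reached from one of $k,\dots,k+Q-1$ in steps of length $Q$, and the estimates at those starting times lie in $B_k$. Hence (9) gives

$$\sup_{n\ge k}D_n\le V\big(r_k+\|\boldsymbol{z}_k-\boldsymbol{x}^\star\|\big)^2+N\sum_{t\ge k}a_t^2.$$

The right side tends to zero along the subsequence. Thus $D_n\to0$, that is, $\boldsymbol{x}_i(n)\to\boldsymbol{x}^\star$ for every $i$.

*Rates under* (A). Condition (A) gives $\|\boldsymbol{v}_i(k)-\boldsymbol{x}^\star\|\le\sqrt{V/c}\,r_k$, and we also have $\|\boldsymbol{x}_i(k)-\boldsymbol{v}_i(k)\|\le2r_k$. Consequently $pD_k\le\gamma r_k^2$ for some $p\in(0,1)$ independent of $k$, and (9) implies

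$$D_{k+Q}\le(1-p)D_k+Na_k^2.$$

Suppose that $\alpha_k=\mathcal{O}(1/k)$, and put $b_k:=k^2D_k$. Multiplying by $(k+Q)^2$, we find constants $K$ and $k_0$ such that

$$b_{k+Q}\le(1-p/2)\,b_k+K\qquad(k\ge k_0).$$

By induction, $b_k\le\max\{b_{k_0},\dots,b_{k_0+Q-1},2K/p\}$ for all $k\ge k_0$. So there is an $R$ with $\|\boldsymbol{x}_i(t)-\boldsymbol{x}^\star\|\le R/t$ for all $i$ and all $t\ge1$. This is (5).

The bound $R/t$ passes to $\boldsymbol{v}_i(t)$ by convexity, and then to $P_C(\boldsymbol{v}_i(t))$ by nonexpansiveness. For any nonnegative $\lambda_1,\dots,\lambda_k$ with sum one, Lipschitz continuity now gives

$$U^\star-\sum_{i\in\mathcal{V}}u_i\Big(\sum_{t=1}^k\lambda_tP_C(\boldsymbol{v}_i(t))\Big)\le VGR\sum_{t=1}^k\frac{\lambda_t}{t}.$$

For $\lambda_t=1/k$, the last sum is at most $(1+\log k)/k$, which proves (a). For $\lambda_t=2t/(k(k+1))$, it equals $2/(k+1)$, which proves (b). □
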